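\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\HP}{\mathsf{HP}}
\newcommand{\CJ}{\mathsf{CJ}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title[A short proof of second-order fusion]{A short proof of the second-order fusion law for $\Sine_\beta$ when $m\beta>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
When $m\ge2$ points of the $\Sine_\beta$ process merge, their correlation function vanishes like a power of the Vandermonde determinant. For $m\beta>1$, Fang showed that the first relative correction at the points $\varepsilon a_1,\ldots,\varepsilon a_m$ is
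\[
-\frac{\beta^2\varepsilon^2}{8(m\beta-1)(2m+1)}\sum_{i<j}(a_i-a_j)^2 .
\]
We give a short proof in the same range, with a remainder $O(|\varepsilon|^{2+2\eta})$ for an explicit $\eta>0$. We first prove the expansion for the finite circular ensemble, uniformly in the number of particles, using only integration by parts, Taylor's formula and elementary inequalities. The Assiotis--Najnudel formula and the Li--Valk\'o limit theorem then identify the limit. No moment estimate for characteristic polynomials or for the stochastic zeta function is quoted.
\end{abstract}
\maketitle

\section{Introduction}
The $\Sine_\beta$ process describes the local statistics in the bulk of beta ensembles \cite{KS2009,VV2009}. We normalize it to have intensity $1/(2\pi)$. For general $\beta>0$, its pair correlation was expressed through a diffusion by Qu and Valk\'o \cite{QV2025}. Assiotis and Najnudel \cite[Theorem 1.8]{AN2026} then showed that its correlation functions of all orders are given by
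\begin{equation}\label{eq:AN}
\rho^{(m)}_\beta(x_1,\ldots,x_m)=C^{(m)}_\beta\prod_{i<j}|x_i-x_j|^\beta\,F(x),
\qquad
F(x):=\E\prod_{j=2}^m\bigl|\xi^{\beta,m\beta/2}(x_j-x_1)\bigr|^\beta .
\end{equation}
Here $C^{(m)}_\beta>0$ is explicit, and $\xi^{\beta,\delta}$ is the stochastic zeta function of the Hua--Pickrell point process $\HP_{\beta,\delta}$, introduced by Li and Valk\'o \cite{LV2022}. The factor $F$ tends to $1$ as the points merge, and Assiotis and Najnudel asked for the lower-order terms.

Fang \cite[Theorem 1.1]{Fang2} found the first of these terms for $m\beta>1$. The aim of this note is to give a simpler proof of that theorem. Put
\[
V(a):=\sum_{1\le i<j\le m}(a_i-a_j)^2,
\qquad
c_{\beta,m}:=\frac{\beta^2}{8(m\beta-1)(2m+1)} .
\]

\begin{theorem}[Second-order fusion law]\label{thm:main}
Let $m\ge2$ and $\beta>0$ satisfy $m\beta>1$, and fix $0<\eta\le1/2$ with $\eta<(m\beta-1)/(\beta+2)$. For all pairwise distinct $a_1,\ldots,a_m\in\R$ and all real $\varepsilon\ne0$,
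\begin{align}\label{eq:main}
\rho^{(m)}_\beta(\varepsilon a_1,\ldots,\varepsilon a_m)
&=C^{(m)}_\beta|\varepsilon|^{\beta\binom m2}\prod_{i<j}|a_i-a_j|^\beta\notag\\
&\quad\times\Bigl[1-c_{\beta,m}V(a)\varepsilon^2+O\bigl(V(a)^{1+\eta}|\varepsilon|^{2+2\eta}\bigr)\Bigr],
\end{align}
with an implied constant depending only on $\beta$, $m$ and $\eta$. In particular, the remainder is $o(\varepsilon^2)$ as $\varepsilon\to0$, uniformly for $a$ in bounded sets.
\end{theorem}

The last sentence contains Fang's theorem in full. The argument also recovers the inverse-square moment computed in \cite[Theorem 1.3]{Fang2}.

\begin{corollary}[Inverse-square moment]\label{cor:inverse}
If $m\ge2$ and $m\beta>1$, then
\[
\E\sum_{x\in\HP_{\beta,m\beta/2}}\frac1{x^2}=\frac{m\beta}{4(m\beta-1)(2m+1)} .
\]
\end{corollary}

The proof in \cite{Fang2}, the only earlier one we know for the whole range $m\beta>1$, expands the entire function $\xi^{\beta,m\beta/2}$ inside the expectation in \eqref{eq:AN}. It needs the trace moments of Assiotis, Gunes and Soor \cite{AGS2022} for the first derivative. For the next two derivatives it needs complex-plane moment bounds derived from the main estimate of \cite{AN2026}. A truncation lemma then reconciles the different integrability of these derivatives. We use none of these three ingredients.

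Instead, we work with $N$ particles on a circle and expand about the mean of the merging points. The linear term then vanishes for each configuration, and both the quadratic term and the error are controlled by one positive variable $T$, the sum of the inverse squared distances from the particles to the collision point. Two observations complete the proof. First, one integration by parts bounds $T$ in $L^{1+\eta}$ uniformly in $N$, because a suitable vector field has a divergence of a very simple form. Second, when a particle comes close to the collision point and the Taylor expansion fails, the arithmetic--geometric mean inequality bounds the weight of the $m$ merging points by an average of rotated probability densities. Such configurations therefore contribute at most a tail probability of $T$.

Several of our tools appear in earlier work. The rotation identity \eqref{eq:rotation} with $\Phi=1$ and its infinitesimal form are in \cite[Section 3]{Fang2}. Centering the profile is used in Fang's treatment of $m\beta\le1$ \cite{FangCrit}, where the rotation identity is combined with H\"older's inequality and the subcritical coefficient is an arithmetic--geometric mean deficit. Fang's fourth-order paper contains a centered second-order expansion at fixed $N$ for log-gases on the line \cite[Proposition 7.1]{Fang4}, with a remainder depending on $N$. It also computes the finite-$N$ mean of $T$, in equivalent form and under the standing assumption $m\beta>3$, from the two Ward identities that we use \cite[Lemma 3.1 and (3.5)]{Fang4}. Its passage to the limit for general $\beta$ still relies on the moment bounds of \cite{AGS2022,AN2026}. Integration by parts of this kind goes back to Aomoto \cite{Aomoto1987}, and bounding moments by testing against powers of a Lyapunov function is a standard device. Our contribution is the pair of observations above, which make the centered expansion uniform in $N$ by elementary means.

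\paragraph{Organization.}
Section~\ref{sec:cj} introduces the finite ensemble and identifies its limit. Section~\ref{sec:ward} estimates the moments of $T$, and Section~\ref{sec:expansion} proves the expansion at finite $N$. Theorem~\ref{thm:main} and Corollary~\ref{cor:inverse} follow in Section~\ref{sec:proof}. Sections~\ref{sec:check} and~\ref{sec:threshold} contain a check and comments on the hypotheses.

\section{The circular Jacobi ensemble and its limit}\label{sec:cj}
Throughout, $m\ge2$ and $\alpha:=m\beta>1$. For $N\ge1$ we work on the circle $\R/2\pi N\mathbb Z$. The chord length
\[
d(x):=2N\left|\sin\frac{x}{2N}\right|
\]
is $1$-Lipschitz and satisfies $(\log d)''=-d^{-2}$ away from its zeros. Let $\lambda=(\lambda_1,\ldots,\lambda_N)$ have the probability density
\[
w(\lambda):=\frac1{Z_N}\prod_{k<l}d(\lambda_k-\lambda_l)^\beta\prod_{k=1}^Nd(\lambda_k)^\alpha .
\]
The angles $\lambda_k/N$ form the circular Jacobi ensemble $\CJ_{N,\beta,\alpha/2}$. Its normalized characteristic polynomial is
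\[
f_N(z):=e^{-iz/2}\prod_{k=1}^N\frac{e^{iz/N}-e^{i\lambda_k/N}}{1-e^{i\lambda_k/N}}
=\prod_{k=1}^N\frac{\sin((\lambda_k-z)/2N)}{\sin(\lambda_k/2N)} .
\]

Formula \eqref{eq:AN} fixes the constant and the continuous version of $\rho^{(m)}_\beta$ in Theorem~\ref{thm:main}, and it is our starting point, as it is in \cite{Fang2}. The only other result we quote is the following limit theorem of \cite{LV2022}, in the form given in \cite[Propositions 2.7 and 2.8]{AN2026}. The ensembles can be coupled so that, almost surely,
\begin{equation}\label{eq:LV}
\lim_{N\to\infty}f_N(z)=\xi^{\beta,\alpha/2}(z)
=\lim_{R\to\infty}\prod_{x\in\HP_{\beta,\alpha/2},\ |x|<R}\Bigl(1-\frac zx\Bigr),
\end{equation}
both limits being locally uniform in $z\in\mathbb C$.

For $t\in\R$, write $\lambda+t$ for the configuration with every particle rotated by $t$. The pair interaction is rotation invariant, so $|f_N(t)|^\alpha w(\lambda)=w(\lambda-t)$. Hence, for every measurable $\Phi\ge0$,
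\begin{equation}\label{eq:rotation}
\E\bigl[|f_N(t)|^\alpha\,\Phi(\lambda)\bigr]=\E\,\Phi(\lambda+t).
\end{equation}
For $x\in\R^m$ define
\[
\Pi_N(x):=\prod_{j=1}^m|f_N(x_j)|^\beta,\qquad F_N(x):=\E\,\Pi_N(x).
\]

\begin{lemma}[The finite fusion factor]\label{lem:limit}
The function $F_N$ is invariant under a common translation of $x_1,\ldots,x_m$, and $F_N(x)\to F(x)$ for every $x\in\R^m$.
\end{lemma}
\begin{proof}
Since $\alpha=m\beta$, the denominator of $\Pi_N(x)$ cancels the second product in $w$:
\[
F_N(x)=\frac1{Z_N}\int\prod_{k<l}d(\lambda_k-\lambda_l)^\beta\prod_{j,k}d(\lambda_k-x_j)^\beta\,\mathrm d\lambda .
\]
Rotating $\lambda$ proves the invariance. We may therefore take $x_1=0$, so that $f_N(x_1)=1$. The arithmetic--geometric mean inequality and \eqref{eq:rotation} give
\[
\E\,\Pi_N(x)^{m/(m-1)}\le\frac1{m-1}\sum_{j=2}^m\E|f_N(x_j)|^\alpha=1 .
\]
Thus the variables $\Pi_N(x)$ are uniformly integrable, and \eqref{eq:LV} gives the convergence.
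\end{proof}

\section{A finite-\texorpdfstring{$N$}{N} Ward inequality}\label{sec:ward}
Set
\[
T=T(\lambda):=\sum_{k=1}^N\frac1{d(\lambda_k)^2},
\qquad
b_N:=\frac\beta8+\frac{\alpha}{4N}=\frac\beta8\Bigl(1+\frac{2m}N\Bigr).
\]

\begin{proposition}[Moments of the inverse-square sum]\label{prop:ward}
For every $N\ge1$ and $0\le\eta<(\alpha-1)/(\beta+2)$,
\begin{equation}\label{eq:moments}
\E T=\frac{m\beta\,(1+2m/N)}{4(m\beta-1)(2m+1)},
\qquad
\bigl(\E T^{1+\eta}\bigr)^{1/(1+\eta)}\le\frac{b_N}{\alpha-1-(\beta+2)\eta} .
\end{equation}
\end{proposition}
\begin{proof}
Write $h=1/(2N)$, $\kappa=\beta/2$ and $\partial_k=\partial/\partial\lambda_k$, and put
\[
y_k:=h\cot(h\lambda_k),\qquad
\tau_k:=d(\lambda_k)^{-2}=y_k^2+h^2,\qquad
S:=\sum_ky_k .
\]
Then $\partial_ky_k=-\tau_k$ and $T=\sum_k\tau_k$. The subtraction formula for the cotangent gives
\[
\partial_k\log w=\alpha y_k+\beta\sum_{l\ne k}h\cot\bigl(h(\lambda_k-\lambda_l)\bigr)
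=\alpha y_k+\beta\sum_{l\ne k}\frac{h^2+y_ky_l}{y_l-y_k} .
\]
For a vector field $g=(g_1,\ldots,g_N)$, let $\D g:=w^{-1}\sum_k\partial_k(wg_k)$, and let $\one=(1,\ldots,1)$. Pair the terms $(k,l)$ and $(l,k)$, and use $\sum_ky_k^2=T-\frac1{4N}$ and $\sum_{k\ne l}(h^2+y_ky_l)=\frac14+S^2-T$. This gives
\begin{equation}\label{eq:two-fields}
\D(S\one)=-T+\alpha S^2,
\qquad
\D y=-T+\alpha\Bigl(T-\frac1{4N}\Bigr)-\kappa\Bigl(\frac14+S^2-T\Bigr).
\end{equation}
The useful combination is
\[
v:=y+\kappa S\one,\qquad U:=T+\kappa S^2,
\]
for which $\D v=(\alpha-1)U-b_N$ and $\partial_kU=-2\tau_kv_k$. Consequently
\begin{equation}\label{eq:ward}
\D(U^\eta v)=(\alpha-1)U^{1+\eta}-b_NU^\eta-2\eta\,U^{\eta-1}\sum_k\tau_kv_k^2 .
\end{equation}

We claim that $\E\,\D g=0$ for $g=S\one$ and for $g=U^\eta v$. In this paragraph, constants may depend on $N$. Let $d_*=\min_kd(\lambda_k)$ and $\sigma=\alpha-1-2\eta>0$. Since $U\asymp d_*^{-2}$, both fields satisfy $g_k=O(d_*^{-1-2\eta})$ and $\partial_kg_k=O(d_*^{-2-2\eta})$. Therefore
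\[
|wg_k|\le Cd_*^{\sigma},
\qquad
wU^{1+\eta}+|\partial_k(wg_k)|\le C\Bigl(d_*^{\sigma-1}+\sum_{l\ne k}d(\lambda_k-\lambda_l)^{\beta-1}\Bigr).
\]
The last expression is integrable, so $\E U^{1+\eta}<\infty$. For almost every choice of the other coordinates, $\lambda_k\mapsto wg_k$ extends continuously to the circle, is $C^1$ off a finite set, and has an integrable derivative. This derivative integrates to zero, and Fubini's theorem proves the claim.

The first identity in \eqref{eq:two-fields} now gives $\E S^2=\E T/\alpha$, and \eqref{eq:ward} with $\eta=0$ gives
\[
\frac{b_N}{\alpha-1}=\E U=\Bigl(1+\frac1{2m}\Bigr)\E T .
\]
This is the formula for the mean. Next, Cauchy--Schwarz gives $v_k^2\le(1+\kappa)(y_k^2+\kappa S^2)\le(1+\kappa)U$, so $2\sum_k\tau_kv_k^2\le(\beta+2)U^2$. Taking expectations in \eqref{eq:ward} and applying Jensen's inequality, we obtain
\[
\bigl(\alpha-1-(\beta+2)\eta\bigr)\,\E U^{1+\eta}\le b_N\,\E U^\eta\le b_N\bigl(\E U^{1+\eta}\bigr)^{\eta/(1+\eta)} .
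\]
Since $0<T\le U$, the moment bound follows.
\end{proof}

\section{Centered expansion of the finite fusion factor}\label{sec:expansion}

\begin{proposition}[Expansion uniform in $N$]\label{prop:finite}
Let $\beta$, $m$ and $\eta$ be as in Theorem~\ref{thm:main}. There is a constant $K=K(\beta,m,\eta)$ such that, for all $N\ge1$ and $x\in\R^m$,
\begin{equation}\label{eq:finite}
\left|F_N(x)-1+c_{\beta,m}\Bigl(1+\frac{2m}N\Bigr)V(x)\right|\le K\,V(x)^{1+\eta} .
\end{equation}
\end{proposition}
\begin{proof}
Both $F_N$ and $V$ are translation invariant, so we may assume that $\sum_jx_j=0$. Put
\[
r:=\Bigl(\sum_jx_j^2\Bigr)^{1/2}=\bigl(V(x)/m\bigr)^{1/2},\qquad u:=r^2\,T(\lambda).
\]
Suppose that $u\le1/4$ and $|t|\le r$. Since $d$ is $1$-Lipschitz and $d(\lambda_k)\ge T^{-1/2}$, each ratio $d(\lambda_k+t)/d(\lambda_k)$ is within $\sqrt u\le1/2$ of $1$. For $|s|\le1/2$ one has $|(1+s)^{-2}-1|\le6|s|$. Summing over $k$ gives
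\begin{equation}\label{eq:stable}
|T(\lambda+t)-T(\lambda)|\le6\sqrt u\;T(\lambda),
\quad\text{and hence}\quad T(\lambda+t)\le4T(\lambda).
\end{equation}

\emph{The event $\{u\le1/4\}$.} Here $f_N$ has no zero in $[-r,r]$. The function $\log|f_N(t)|$ vanishes at $0$ and has second derivative $-T(\lambda-t)$. Apply Taylor's formula at each $x_j$ and add. The linear terms cancel because $\sum_jx_j=0$, so
\[
\Pi_N(x)=e^{-L},\qquad L=\frac\beta2\sum_jx_j^2\,T(\lambda-t_j)
\]
for some $t_j\in[-r,r]$. By \eqref{eq:stable}, $0\le L\le2\beta u$ and $|L-\beta u/2|\le3\beta u^{3/2}$. Since $|e^{-L}-1+L|\le L^2/2$ and $\eta\le1/2$,
\[
\Bigl|\Pi_N(x)-1+\frac\beta2u\Bigr|\le3\beta u^{3/2}+2\beta^2u^2\le(3\beta+\beta^2)\,u^{1+\eta} .
\]

\emph{The event $\{u>1/4\}$.} Here $|1-\beta u/2|\le(8+\beta)u^{1+\eta}$, so only $\Pi_N(x)$ remains to be estimated. The arithmetic--geometric mean inequality gives $\Pi_N(x)\le\frac1m\sum_j|f_N(x_j)|^\alpha$. By \eqref{eq:rotation},
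\[
\E\bigl[\Pi_N(x);\,u>\tfrac14\bigr]
\le\frac1m\sum_{j=1}^m\Prob\bigl(r^2\,T(\lambda+x_j)>\tfrac14\bigr)
\le\Prob\bigl(u>\tfrac1{16}\bigr)
\le64\,\E u^{1+\eta} .
\]
The second inequality holds because $u\le1/16$ implies $r^2T(\lambda+x_j)\le4u\le1/4$, by \eqref{eq:stable}. The third is Markov's inequality.

Adding the two contributions, we find
\[
\Bigl|F_N(x)-1+\frac\beta2r^2\,\E T\Bigr|\le(\beta^2+4\beta+72)\,r^{2+2\eta}\,\E T^{1+\eta} .
\]
Now insert $r^2=V(x)/m$ and \eqref{eq:moments}, and use $b_N\le b_1$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N\to\infty$ in \eqref{eq:finite}. By Lemma~\ref{lem:limit},
\[
|F(x)-1+c_{\beta,m}V(x)|\le K\,V(x)^{1+\eta},\qquad x\in\R^m .
\]
Take $x=\varepsilon a$, so that $V(x)=\varepsilon^2V(a)$, and substitute in \eqref{eq:AN}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inverse}]
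Both limits in \eqref{eq:LV} are locally uniform, so almost surely
\[
T=-(\log f_N)''(0)\longrightarrow-(\log\xi^{\beta,\alpha/2})''(0)=\sum_{x\in\HP_{\beta,\alpha/2}}x^{-2}.
\]
Proposition~\ref{prop:ward}, with any admissible $\eta>0$, gives uniform integrability and the limit of the means.
\end{proof}

\section{A check at \texorpdfstring{$\beta=2$}{beta=2}}\label{sec:check}
The factor $1+2m/N$ in \eqref{eq:finite} can be tested against the circular unitary ensemble. Let $\beta=m=2$, $n=N+2$ and $s=\sin(\theta/2)$. The pair correlation of the $n$-particle ensemble at angular distance $\theta$ is proportional to $s^2F_N(0,N\theta)$. By the determinantal formula, it is also proportional to
\[
n^2-\frac{\sin^2(n\theta/2)}{s^2}
=\frac{n^2(n^2-1)}3\,s^2\Bigl(1-\frac{2(n^2-4)}{15}s^2+O_N(s^4)\Bigr).
\]
Since $n^2-4=N(N+4)$, we get
\[
F_N(0,x)=1-\frac1{30}\Bigl(1+\frac4N\Bigr)x^2+O_N(x^4).
\]
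This agrees with \eqref{eq:finite} for every $N$, because $c_{2,2}=1/30$.

\section{The threshold and the size of the remainder}\label{sec:threshold}
The hypothesis $m\beta>1$ enters only through Proposition~\ref{prop:ward}. There it removes the boundary terms and makes the coefficient of $U$ in $\D v=(m\beta-1)U-b_N$ positive. It cannot be weakened: by \cite[Theorem 1.1]{FangCrit}, the first correction has order $\varepsilon^2\log(1/|\varepsilon|)$ when $m\beta=1$ and order $|\varepsilon|^{1+m\beta}$ when $m\beta<1$.

We have not optimized the exponent $2+2\eta$ in \eqref{eq:main}. For $m\beta>3$ the remainder is known to be $O(\varepsilon^4)$, with an explicit fourth-order coefficient \cite[Theorem 1.1]{Fang4}.

\end{document}
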